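# Coded Queries Asymptotically Attain the Commitment Optimum against a Biased Data Source under Affine Supermodular Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A biased data source reinterprets every query it receives. The most a user could hope for is to commit publicly to a randomized way of querying, but such a commitment is not credible. We show that she does not need it when she ranks many tuples.

We assume that intent ranks are independent and lie on a fixed finite scale, and that results may contain ties. Utilities are additive and strictly supermodular, have differences affine in the rank, and meet a mild nondegeneracy condition. As the number of tuples grows, every pair of utilities attainable with commitment is approached by *exact* equilibria with a single query. The user's best equilibrium utility therefore converges to the value of a small linear program.

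The equilibria restrict the user to a hierarchical random code, pruned so that the data source willingly follows every codeword on every tuple. Order-preserving strategies fall short by a constant, even for quadratic utilities. We also show that the affine assumption cannot be dropped.

## 1 Introduction

A shopping site that profits from demoting a brand will not execute a ranking query literally, and a user who knows this will not state her intent literally. Aryal, Termehchy and Winslett [1] model this conflict as a cheap talk game [2]. Their final problem asks for the equilibrium that serves the user best. For additive utilities, they optimize over *merge queries*, which tie adjacent positions of a ranking. This leaves open how much the user can obtain in an arbitrary equilibrium.

An upper bound comes from letting the user commit to a strategy before she learns her intent, as in Bayesian persuasion [3]. The best such strategy can require her to act against her own interest.

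**Example 1.** Each tuple has an independent uniform rank in $\{1,\dots,5\}$. Utilities are quadratic, and the source has bias $2$ on every tuple. The user's mean squared error, in the limit of many tuples, is as follows.

| Strategy | Error |
|---|---|
| Uninformative query | $6$ |
| Revealing the intent | $13/5$ |
| Any order-preserving strategy, even with commitment | at least $2$ |
| Best strategy with commitment | $9/5$ |

To reach $9/5$, the user asks for position 1 on ranks 1 and 2. On ranks 3, 4 and 5 she asks for position 3 with probabilities $1/8$, $1/2$ and $7/8$, and for position 2 otherwise.

This strategy is not credible. Whenever her coins put two tuples in the wrong order, the user gains by swapping the two requests. The swap leaves the number of requests for each position unchanged, so a quota cannot prevent it [4].

We show that exact equilibria nevertheless approach $9/5$. The source follows only a sparse set of queries, and the user submits her favorite one. Since no query in the set fits her intent perfectly, her best choice makes errors on individual tuples. We design the set so that these errors have the statistics of the coins.

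Our contributions are as follows.

- We bound the utility of every strategy by a linear program, and show that order-preserving strategies can miss this bound (Section 3).
- For arbitrary additive utilities and independent, identically distributed ranks, we turn every *nested logit* randomization into an exact best response to a code. The posterior is nearly the intended one for every codeword and every tuple (Section 4).
- Under the assumptions of Section 2, we prove that exact equilibria asymptotically attain every pair of utilities that commitment attains. Supermodularity alone does not suffice (Section 5).

## 2 Framework

**Intents and results.** There are $n$ tuples, divided among a fixed finite set of groups, such as brands. Group $g$ has $n_g$ tuples. An *intent* $\tau\in[z]^n$ gives each tuple a rank, where $z\ge2$ is fixed. Ranks are independent, and ranks in group $g$ follow a prior $\pi_g$ with full support.

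An *interpretation* $\beta\in\mathcal A^n$ gives each tuple a position in a fixed finite ordered set $\mathcal A$. As in the proofs of [1], the source chooses each position separately, so tuples may share a position. The query language is countable and has a distinct query for each vector in $\mathcal A^n$, for instance an `ORDER BY CASE` clause listing the positions.

**Utility functions.** The user ($r$) and the source ($s$) receive
$$U^t(\tau,\beta)=\frac1n\sum_e u^t_{g(e)}(\tau_e,\beta_e),\qquad t\in\{r,s\}.$$
We write $\theta$ for a single rank and usually omit $g$. Our main theorem assumes the following for each group.

- **(A1) Affine and strictly supermodular.** For both agents, $u^t(\theta,a)=\theta\,y^t(a)+\psi^t(a)+f^t(\theta)$ with $y^t$ strictly increasing.
- **(A2) Nondegenerate.** A position that is optimal for the source under some belief about $\theta$ is uniquely optimal under some belief.

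Assumption (A1) is the strict form of the class singled out in Section 4 of [1]. It includes the *quadratic utilities* $u^r=-(\theta-a)^2$ and $u^s=-(\theta-a-b)^2$ on $\mathcal A=[z]$. These satisfy (A2) whenever $b\notin\mathbb Z+\frac12$.

**Equilibria.** The user observes $\tau$ and submits one query. The source observes only that query and chooses $\beta$. Both may randomize. In an *equilibrium*, every submitted query is exactly optimal for the user's intent, and every answer to such a query is exactly optimal under the source's posterior.

## 3 Limits of Influence

We measure influence by the user's expected utility, as the algorithm in Section 5.2 of [1] does.

> **Problem 1.** Find the largest expected utility that the user can obtain in any equilibrium, and a strategy that obtains it.

An *outcome* for one tuple is a distribution $Q$ on $[z]\times\mathcal A$ with first marginal $\pi$. It is *obedient* if
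$$\sum_\theta Q(\theta,a)\,\big(u^s(\theta,a)-u^s(\theta,a')\big)\ge0\qquad\text{for all }a,a'.$$
Let $\mathcal C_g$ be the polygon of utility pairs of obedient outcomes for group $g$. Let $\mathrm{OPT}_g$ be the largest user utility in $\mathcal C_g$. It is the value of a linear program with $z|\mathcal A|$ variables. The following observation is standard.

**Proposition 1.** *The utility pairs produced by an arbitrary user strategy and a best response of the source are exactly the points of $\mathcal C=\sum_g\frac{n_g}{n}\mathcal C_g$.*

Thus $\mathcal C$ describes what commitment can achieve, and it contains the utilities of every equilibrium.

**Order-preserving strategies.** For a single group, call a pair of strategies *order-preserving* if, almost surely, $\tau_e<\tau_{e'}$ implies $\beta_e\le\beta_{e'}$. This covers any query that merges the intent into tiers, when the source gives each tier one position and keeps the tiers in order. It also covers a single quota on all tuples.

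**Proposition 2.** *In Example 1, $\mathrm{OPT}=-9/5$. Every order-preserving pair of strategies in which the source best responds gives the user at most $-2+o(1)$.*

## 4 Coded Queries

Consider three tuples with uniform binary ranks. Suppose that the user wants positions to match ranks, but may only request the same position for all three. She follows the majority, so each tuple is matched with probability $3/4$. Her optimal choice has produced noise without a coin. We need a much richer family of such noises.

> **Problem 2.** Find a set of queries such that the user's best choice among them reproduces a prescribed randomization on each tuple.

This section concerns one group and does not use (A1) or (A2).

**Definition 3.** A *nested logit rule* consists of

- a finite alphabet $\Sigma=\Sigma_1\times\dots\times\Sigma_d$ and a map $a:\Sigma\to\mathcal A$;
- a full-support distribution $P$ on $[z]\times\Sigma$ with first marginal $\pi$;
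- temperatures $T_1>\dots>T_d>0$.

We require each conditional mutual information $I(\theta;\sigma_\ell\mid\sigma_{<\ell})$ to be positive. We also require that, for some functions $f_1$ and $f_2$,
$$u^r(\theta,a(\sigma))=f_1(\theta)+f_2(\sigma)+\sum_{\ell=1}^dT_\ell\log P(\sigma_\ell\mid\theta,\sigma_{<\ell}).\tag{1}$$

Such a rule chooses a letter $\sigma$ in $d$ noisy steps. The next theorem shows that exact optimization can imitate it.

**Theorem 4 (Coding theorem).** *Fix a nested logit rule and $\varepsilon>0$. For all large $k$ there is a nonempty finite list $X$ of words in $\Sigma^k$ with the following properties.*

1. *All words have the same letter counts, which are within $1$ of $kP(\sigma)$.*
2. *Let $\tau\sim\pi^k$, and let the user choose uniformly among the entries $x$ that maximize $\sum_iu^r(\tau_i,a(x_i))$. Then every entry is chosen with positive probability, and*
$$\big|\Pr(\tau_i=\theta\mid x)-P(\theta\mid x_i)\big|\le\varepsilon\qquad\text{for all }x\in X,\ i\in[k],\ \theta\in[z].$$

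The difficulty lies in the words "for all". A random code gives the right posterior for most words, but one wrong posterior can destroy an equilibrium. Deleting a faulty word sends its intents to other words, which may then become faulty too.

**Algorithm 1 (Constructing the code).**

1. Draw a random tree of depth $d$. Level $\ell$ supplies the components $\sigma_\ell$ and branches about $e^{kI(\theta;\sigma_\ell\mid\sigma_{<\ell})}$ ways. The leaves are the candidate words.
2. Delete the *bad* leaves, defined in Section 7.2.
3. While some leaf has gained too much probability from earlier deletions, delete it.

The main step of the proof shows that this cascade removes only an exponentially small fraction of the leaves.

## 5 Maximally Influential Strategies

Under (A1), utilities depend only on how often each position is used and on the mean rank at that position. Mixtures of nested logit rules are flexible enough to match these quantities.

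**Lemma 5.** *Assume (A1) and (A2), and fix a group, an obedient outcome $Q$ and $\varepsilon>0$. There are $k$, a set $X\subseteq\mathcal A^k$, and a user strategy that always selects one of her favorite vectors in $X$, such that:*

1. *every $x\in X$ is selected with positive probability;*
2. *given $x$, the source's unique optimal position for tuple $i$ is $x_i$;*
3. *both expected utilities per tuple are within $\varepsilon$ of those of $Q$.*

**Theorem 6 (Main theorem).** *In the setting of Section 2, assume (A1) and (A2). For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and all group sizes, every point of $\mathcal C$ is within $\varepsilon$ of the utility pair of an equilibrium. In particular, the best equilibrium utility of the user is*
$$\sum_g\frac{n_g}{n}\,\mathrm{OPT}_g-o(1).$$

For quadratic utilities, each tuple may even have its own bias.

**Corollary 7.** *Fix $z$, a common prior with full support, and $\varepsilon,\omega>0$. Let $n$ be large enough in terms of these. Suppose that utilities are quadratic and every bias $b(e)$ is at distance at least $\omega$ from $\mathbb Z+\frac12$. Then some equilibrium gives the user at least her best commitment utility minus $\varepsilon$.*

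The affine assumption cannot simply be removed.

**Proposition 8.** *There is a setting with one group, three ranks and three positions in which both utilities are strictly supermodular and (A2) holds, but every equilibrium gives the user at most $\mathrm{OPT}-c$. The constant $c>0$ does not depend on $n$.*

**Complexity.** The limiting value is computable in polynomial time. For fixed priors, utilities and $\varepsilon$, the equilibrium repeats codes of constant size, so both strategies run in time $O(n)$. These codes may be enormous, and we give no useful bound on $n_0$.

**Limitations.** The theorem does not cover correlated ranks, scales that grow with $n$, or results that must be strict permutations. It shows that the equilibria exist, but not that the agents' iterated reasoning reaches them.

## 6 Related Work

**Querying with conflicts of interest.** The model and the problem come from [1]. The hardness result there uses a non-additive utility. Babichenko et al. [5] prove that sender-optimal equilibria are hard to approximate in general finite games. Theorem 6 avoids both obstacles through additivity and scale.

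**Linking decisions.** Linking many decisions to gain credibility is due to Jackson and Sonnenschein [6] and, in cheap talk, to Chakraborty and Harbaugh [7]. The closest benchmark is that of Lin and Liu [4]. They characterize persuasion when only the distribution of messages is enforced. For a strictly supermodular sender, the feasible outcomes are the obedient comonotone ones. Proposition 2 and Theorem 6 show that plain cheap talk can go strictly beyond this. Jain [8] studies a dynamic version and reaches the persuasion payoff when the sender's utility is independent of the state.

**Persuasion.** The decomposition in Step 2 of Lemma 5 is a finite version of the *bi-pooling* theorem of Kleiner, Moldovanu and Strack [9] and Arieli et al. [10]. Those papers assume commitment.

**Coding.** Lapidoth [11] studied random codes whose encoder optimizes its own objective. Our tree is a multi-level form of the superposition ensemble of Kanabar and Scarlett [12]. These papers bound average distortion and impose no incentive constraints on the decoder.

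Le Treust and Tomala [13] obtain approximate equilibria from random codes and pose exactness as a conjecture. The arXiv version of [13] also states an outer bound that, for a large channel, admits only optimal transport couplings. That bound appears incompatible with our equilibria for Example 1, and we do not use it.

Nested logit is McFadden's model [14]. Attaching temperatures to the levels of a random tree follows Derrida [15].

## 7 Appendix

### 7.1 Proofs for Section 3

**Proof of Proposition 1.** The source can change $\beta_e$ alone, so the law of $(\tau_e,\beta_e)$ is obedient. Averaging over tuples gives a point of $\mathcal C$. Conversely, the user can draw a recommendation for each tuple independently from an obedient outcome. Following the recommendations is then a best response. ∎

**Proof of Proposition 2.** Let $m$ be a tuple's posterior mean. Position 1 is optimal for $m\le3.5$, position 2 for $3.5\le m\le4.5$, and position 3 for $m\ge4.5$. No other position is used. Scale $Q$ so that each rank has mass 1. Obedience gives
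$$G_2=\sum_\theta Q(\theta,2)(\theta-3.5)\ge0,\qquad G_3=\sum_\theta Q(\theta,3)(\theta-4.5)\ge0.$$
Always using position 1 has total error 30. Relative to it, positions 2 and 3 gain $2\theta-3$ and $4\theta-8$. Adding $4G_2+2G_3$ turns both gains into $6\theta-17$. So the total gain is at most $1+7+13=21$, and the strategy in Example 1 attains this. The mean error is $(30-21)/5=9/5$.

Now let $Q$ also be comonotone, meaning that a larger rank never gets a smaller position. There are two cases.

- *All of rank 5 is at position 3.* Then no rank below 4 is there, since otherwise all of rank 4 would be there too and $G_3<0$. After adding $6G_2$, the five ranks contribute at most $0,0,0,8,12$.
- *Some of rank 5 is not at position 3.* Then only rank 5 can be there. After adding $2G_2$, the ranks contribute at most $0,0,2,6,12$.

In both cases the gain is at most 20, so the mean error is at least 2.

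Finally, take an order-preserving pair and condition on the query and on $\beta$. The conditional expectation of the empirical law of $(\tau_e,\beta_e)$ satisfies the obedience inequalities. Each realized empirical law is the comonotone coupling of its marginals, which depends continuously on them. Its second marginal is fixed by $\beta$, and its first converges to $\pi$ in probability. Hence, with probability $1-o(1)$, the conditional expectation is within $o(1)$ of a comonotone outcome. Compactness gives the claim. ∎

### 7.2 Proofs for Section 4

We prove Theorem 4. The symbols $c>0$, $C$, $O(\cdot)$ and $\mathrm{poly}$ (a polynomial in $k$) depend only on the rule, and may change between uses. "With high probability" means with probability tending to 1.

We use standard type counting [16], the Efron–Stein inequality, and the following two tools.

**(H) Hypercontractivity [17].** Fix finitely many full-support laws for a pair of finite random variables. There is $\kappa>0$ with the following property. If the pairs $(\tau_i,x_i)$ are independent and each has one of these laws, then $\mathbb E[\Pr(\tau\in O\mid x)^2]\le\Pr(\tau\in O)^{1+2\kappa}$ for every set $O$.

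**(M) Matrix Chernoff bound.** Let $X_w$ be independent positive semidefinite $D\times D$ matrices of norm at most $\rho$. With probability at least $1-De^{-s}$,
$$\textstyle\sum_wX_w\preceq2\sum_w\mathbb EX_w+s\rho I.$$
Indeed, Corollary 3.3 and Lemma 5.8 of [18] give $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for fixed $H$, and $\log\mathbb Ee^{X_w/\rho}\preceq2\mathbb EX_w/\rho$. Hence $\mathbb E\operatorname{tr}\exp(\sum_w(X_w-2\mathbb EX_w)/\rho)\le D$, and Markov's inequality applies.

#### The random tree

Fix letter counts within 1 of $kP(\sigma)$ that sum to $k$. Each node at depth $\ell-1$ has
$$B_\ell=2\big\lceil e^{kI(\theta;\sigma_\ell\mid\sigma_{<\ell})}\big\rceil$$
children. A node at depth $\ell$ is labeled by a word in $(\Sigma_1\times\dots\times\Sigma_\ell)^k$. Given its parent, each child independently receives a uniform extension of the parent's label with the prescribed counts.

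Put $N_\ell=B_1\cdots B_\ell$, $N_0=1$ and $N=N_d$. Then $\log N_\ell=kI_\ell+O(1)$, where $I_\ell=I(\theta;\sigma_{\le\ell})$. Write $\pi$ for $\pi^k$. For a node $v$ at depth $\ell$, define
$$\nu_v(\tau)=\prod_iP(\tau_i\mid v_i),\qquad Y_v(\tau)=\frac{\nu_v(\tau)}{N_\ell\,\pi(\tau)}.$$

All leaves have the same letter counts. By (1) and Bayes' rule, the user therefore maximizes the *score*
$$\mathrm{sc}(x,\tau)=\sum_{\ell=1}^d\gamma_\ell\log Y_{x|\ell}(\tau),\qquad\gamma_\ell=\frac{T_\ell-T_{\ell+1}}{T_1}>0.$$
Here $x|\ell$ is the ancestor of $x$ at depth $\ell$, $T_{d+1}=0$, and $\sum_\ell\gamma_\ell=1$.

Given $v$, the law of the label of a descendant $w$ is at most $\mathrm{poly}\cdot\prod_iP(w_i\mid v_i)$, by type counting. For a child $w$ at depth $\ell$,
$$Y_w=\frac{Y_v}{B_\ell}\prod_i\frac{P(w_i\mid\tau_i,v_i)}{P(w_i\mid v_i)},\qquad\text{so}\qquad\mathbb E\Big[\sum_{w\text{ child of }v}Y_w(\tau)\,\Big|\,v\Big]\le\mathrm{poly}\cdot Y_v(\tau).\tag{2}$$

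Call $\tau$ *$t$-typical* if each rank $\theta$ occurs $k\pi(\theta)\pm t$ times. Call it *$t$-regular* if also $Y_v(\tau)\le e^t$ for all nodes $v$. On each level, $\sum_vY_v$ has $\pi$-mean 1. So for every tree and $t\le k$, Hoeffding's and Markov's inequalities give
$$\pi(\text{not }t\text{-regular})\le Ce^{-t^2/k}.\tag{3}$$

**Lemma 9 (Covering).** *There are $K,\delta_0>0$ such that, for each $t\in[\sqrt k,\delta_0k]$, the following holds with probability at least $1-e^{-k^2}$. Every $t$-typical $\tau$ has two leaves of score at least $-Kt$ under different children of the root.*

*Proof.* Let $\pi'$ be the rank frequencies of $\tau$, let $q$ be the letter marginal of $P$, and let $q'$ be the prescribed letter frequencies. For $s=K_1t/k$, consider the single-letter law
$$(1-s)P+s\,\pi\otimes q+(\pi'\otimes q'-\pi\otimes q).$$
Its marginals are $\pi'$ and $q'$. Round it to a joint type $P'$ with the same marginals, changing each entry by at most $1/k$.

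Mutual information is convex when the marginals are fixed, and it is Lipschitz near $P$. Thus $I_{P'}(\theta;\sigma_{\le\ell})\le(1-s)I_\ell+Ct/k$, with $C$ independent of $K_1$. Choose $K_1$ large and then $\delta_0$ small. This bound is then at most $I_\ell-t/k$ for every $\ell$.

Split the children of the root into two halves. In either half, the expected number of depth-$\ell$ nodes whose joint type with $\tau$ agrees with $P'$ is at least $e^t/\mathrm{poly}$. Given the previous level, this number is binomial, with mean proportional to the previous count. By Chernoff's bound at each level, each half contains a leaf of joint type $P'$, except with probability $\exp(-e^t/\mathrm{poly})$.

Since $\|P'-P\|=O(t/k)$, such a leaf has $\log Y_{x|\ell}=O(t)$ for all $\ell$. A union bound over $\tau$ finishes the proof. ∎

Put $K'=(K+1)/\min_\ell\gamma_\ell$ and
$$A_x(t)=\{\tau:\ |\log Y_{x|\ell}(\tau)|\le K't\text{ for all }\ell\}.$$
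The definitions give
$$\tau\text{ is }t\text{-regular and }\mathrm{sc}(x,\tau)\ge-Kt\ \Longrightarrow\ \tau\in A_x(t),\tag{4}$$
$$\tau\in A_x(t)\ \Longrightarrow\ N\pi(\tau)\le e^{K't}\nu_x(\tau).\tag{5}$$

Let $t_0=\delta k$, where $\delta\le\min(\delta_0,1)$ is fixed in the next lemma. Let $R_w$ be the set of $\tau$ for which some node in the subtree of $w$, including $w$, has $Y\ge e^{-K't_0}$. The *side nodes* of a leaf $x$ are the siblings of $x|1,\dots,x|d$. Given the label of $x$, their subtrees are independent.

**Lemma 10 (Overlap).** *For small enough $\delta$ there is $c_0>0$ such that, given the label of $x$,*
$$\sum_{w\text{ side node}}\mathbb E\big[\big(N\pi(A_x(t_0)\cap R_w)\big)^2\big]\le e^{-8c_0k}.$$

*Proof.* By (2) and Markov's inequality, $\Pr(\tau\in R_w\mid w)\le\mathrm{poly}\cdot e^{K't_0}Y_w(\tau)$. Hence
$$\Pr(\tau,\tau'\in R_w\mid w)\le\mathrm{poly}\cdot e^{K't_0}\sqrt{Y_w(\tau)Y_w(\tau')}.$$
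Sum over the side nodes with parent $v=x|(\ell-1)$, and average over their labels. The result is at most
$$\mathrm{poly}\cdot e^{K't_0}\sqrt{Y_v(\tau)Y_v(\tau')}\prod_i\chi_i,\qquad\chi_i=\sum_{\sigma_\ell}\sqrt{P(\sigma_\ell\mid\tau_i,v_i)P(\sigma_\ell\mid\tau_i',v_i)}\le1.$$
Now sum over $\tau,\tau'\in A_x(t_0)$ with weights $N^2\pi(\tau)\pi(\tau')$. By (5), the sum is at most $\mathrm{poly}\cdot e^{4K't_0}\prod_i\mathbb E\chi_i$, where $\tau_i$ and $\tau_i'$ are drawn independently from $P(\cdot\mid x_i)$.

The rule has full support and $I(\theta;\sigma_\ell\mid\sigma_{<\ell})>0$. So a constant fraction of the factors $\mathbb E\chi_i$ are bounded away from 1. Their product is exponentially small, at a rate independent of $\delta$. Take $\delta$ small. ∎

Say that a side node $w$ *shadows* $x$ if $N\pi(A_x(t_0)\cap R_w)>e^{-2c_0k}$. By Lemma 10, a leaf is shadowed with probability at most $e^{-4c_0k}$.

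For $\ell=1,\dots,d$, fix the scales
$$\alpha_\ell=5^{\ell-d}/10,\qquad t_\ell=k^{1-2\alpha_\ell},\qquad\eta_\ell=\exp(-k^{1-\alpha_\ell}).$$
For large $k$ we have $t_0>t_1>\dots>t_d=k^{0.8}$.

#### Most leaves have the right posterior

Let $W_x(\tau)$ be the probability that the user chooses $x$ from the full tree. Put $Z_x(F)=N\sum_{\tau\in F}\pi(\tau)W_x(\tau)$, and write $Z_x$ when $F$ is the whole space.

**Lemma 11.** *With high probability, all but $e^{-ck}N$ leaves $x$ are unshadowed and satisfy the following for all $i,\theta$ and $\ell\ge1$:*
$$|Z_x-1|\le e^{-ck},\qquad|Z_x(\tau_i=\theta)-P(\theta\mid x_i)|\le\varepsilon/4,\qquad Z_x(\text{not }t_\ell\text{-regular})\le Ce^{-t_\ell^2/k}.$$

*Proof.* Condition on the label of $x$.

*Means.* The construction is invariant under automorphisms of the tree and permutations of the coordinates. Since $\sum_xW_x=1$, we get $\mathbb EZ_x=1$. In the same way, (3), (4) and Lemma 9 give, for $t\in\{t_0,\dots,t_d\}$,
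$$\mathbb EZ_x(\text{not }t\text{-regular})\le Ce^{-t^2/k},\qquad\mathbb EZ_x(A_x(t)^c)\le Ce^{-t^2/k}.\tag{6}$$

The probability measure $\mathbb EZ_x(\cdot)$ thus has mass $1-o(1)$ on $A_x(t_d)$. There it is at most $e^{o(k)}\nu_x$, by (5). Hoeffding's inequality for $\nu_x$ shows that, under this measure, the frequency of $\theta$ on $\{i:x_i=\sigma\}$ converges to $P(\theta\mid\sigma)$. These coordinates are exchangeable, so $\mathbb EZ_x(\tau_i=\theta)=P(\theta\mid x_i)+o(1)$.

*Concentration.* Let $F$ be one of the $O(k)$ events in the statement. By (6) and Markov's inequality, $Z_x(F\setminus A_x(t_0))\le e^{-ck}$ except with probability $e^{-ck}$.

Resample the subtree of one side node $w$, changing $R_w$ to $R_w'$. Take $\tau\in A_x(t_0)\setminus(R_w\cup R'_w)$. In both versions, every node of that subtree has $Y<e^{-K't_0}$, so all its leaves score strictly below $x$. Thus neither $W_x(\tau)$ nor the regularity of $\tau$ changes.

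The Efron–Stein inequality and Lemma 10 now bound the variance of $Z_x(F\cap A_x(t_0))$ by $2e^{-8c_0k}$. Apply Chebyshev's inequality, a union bound over $F$, and Markov's inequality for the number of failing leaves. ∎

Call the exceptional leaves of Lemma 11 *bad*. Since $\sum_xZ_x=N$, and by (5),
$$\sum_{x\text{ bad}}\big(Z_x+N\pi(A_x(t_1))\big)\le e^{-ck}N.\tag{7}$$

#### Small sets of leaves overlap little

A node $v$ at depth $\ell-1$ has $n_v=N/N_{\ell-1}$ leaves below it. For a set $S$ of leaves, let $D_v(S)$ be the union of $A_x(t_\ell)\cap A_{x'}(t_\ell)$ over all $x,x'\in S$ that lie under different children of $v$.

**Lemma 12 (Expansion).** *With high probability, for every $\ell$, every $v$ at depth $\ell-1$, and every set $S$ of unshadowed leaves under $v$,*
$$N\pi(D_v(S))\le|S|\Big(e^{O(t_\ell)}(|S|/n_v)^\kappa+e^{-ck}\Big).$$

*Proof.* Write $t=t_\ell$ and $A_x=A_x(t)$.

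*Multiplicity.* Suppose a node has $Y(\tau)\le e^{K't}$. By (2), the number of its children with $Y(\tau)\ge e^{-K't}$ is binomial with mean at most $\mathrm{poly}\cdot e^{2K't}$. It exceeds $e^{3K't}$ with probability at most $\exp(-e^{3K't})$. By a union bound, with high probability every $\tau$ lies in at most $e^{O(t)}$ of the sets $A_x$.

*A matrix bound.* Number the children of $v$ in binary. Each of the $O(k)$ digits splits them into two sets $\mathcal I$ and $\mathcal J$, and any two children are separated by some digit. Fix one split, and condition on $v$ and on the subtrees in $\mathcal J$.

For $w\in\mathcal I$, form the matrix with rows indexed by the leaves $x$ under $\mathcal J$, columns indexed by the leaves $x'$ under $w$, and entries $N\pi(A_x\cap A_{x'})$. Set to zero the rows that $w$ shadows. If the squared norm still exceeds $\rho=e^{-c_0k}$, set the whole matrix to zero. Call the result $M_w$. These matrices are independent.

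On the multiplicity event, the last step never applies. Column sums are at most $e^{O(t)}$ by (5). Row sums are at most $e^{O(t)-2c_0k}$, because $A_{x'}\subseteq R_w$. The squared norm is at most the product of these two bounds.

Apply (M) with $s=k^2$. With high probability, for all nodes and splits,
$$\sum_wM_wM_w^\top\preceq2\sum_w\mathbb E[M_wM_w^\top]+k^2\rho I.\tag{8}$$
This inequality can be tested on any $S$, even one chosen after seeing the tree.

*The expectation.* Hold $S$ fixed. Let $O$ be the union of the sets $A_x$ over $x\in S$ under $\mathcal J$. On $A_x$ we have $\nu_v\le e^{K't}N_{\ell-1}\pi$, so (5) gives $\nu_v(O)\le e^{O(t)}|S|/n_v$.

For a freshly drawn subtree $w$, the multiplicity bound and (5) give $(M_w^\top\mathbf 1_S)_{x'}\le e^{O(t)}\nu_{x'}(O)$. Applying (H) conditionally on $v$ gives $\mathbb E\,\nu_{x'}(O)^2\le\mathrm{poly}\cdot\nu_v(O)^{1+2\kappa}$. Therefore (8) yields
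$$\sum_w\|M_w^\top\mathbf 1_S\|^2\le|S|\Big(e^{O(t)}(|S|/n_v)^{2\kappa}+k^2\rho\Big).$$

Since $S$ is unshadowed, the pairs separated by this split contribute at most $\sum_w\mathbf 1_S^\top M_w\mathbf 1_S$ to $N\pi(D_v(S))$. Apply Cauchy–Schwarz and sum over the splits. ∎

#### The cascade stops

**Proof of Theorem 4.** Fix a tree that satisfies Lemma 9 at $t_0,\dots,t_d$, as well as Lemmas 11 and 12. We delete leaves one at a time.

Let $\widehat W_x(\tau)$ be the probability that the user chooses $x$ among the remaining leaves. Uniform tie-breaking gives, for every remaining $x$,
$$\widehat W_x-W_x=\widehat W_x\sum_{x'\text{ deleted}}W_{x'}.\tag{9}$$
Define the *inflow* of $x$ as $N\sum_\tau\pi(\tau)(\widehat W_x(\tau)-W_x(\tau))$. Delete the bad leaves first. Then keep deleting any leaf whose inflow exceeds $\varepsilon/4$.

A node at depth $\ell-1$ *collapses* once at least a fraction $\eta_\ell$ of its leaves has been deleted. Stop if the root collapses.

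It suffices to show that the root does not collapse. In that case some leaves survive. Each survivor satisfies the bounds of Lemma 11 and has inflow at most $\varepsilon/4$. Its posterior error is then at most $(\varepsilon/2+e^{-ck})/(1-e^{-ck})\le\varepsilon$.

*Early deletions.* Let $S_\ell$ be the set of leaves deleted while none of their ancestors at depths $0,\dots,\ell-1$ had yet collapsed. Then $S_d\subseteq\dots\subseteq S_1$, and $S_1$ contains all deleted leaves. A node $v$ at depth $\ell-1$ has at most $\eta_\ell n_v+1\le2\eta_\ell n_v$ leaves in $S_\ell$.

Consider a node at depth $\ell<d$. Either all its leaves in $S_\ell$ belong to $S_{\ell+1}$, or it collapsed before any of its ancestors did. In the second case, at least a fraction $\eta_{\ell+1}$ of all its leaves belongs to $S_{\ell+1}$. Hence $|S_{\ell+1}|\ge\eta_{\ell+1}|S_\ell|$, and so
$$|S_\ell|\le|S_d|\exp(dk^{1-5\alpha_\ell}).\tag{10}$$

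*Each intent is rerouted only polynomially often.* From now on, evaluate $\widehat W_x$ just before $x$ is deleted. For fixed $\tau$, a score depends only on a joint type, so there are polynomially many scores. Among leaves with the same score, the nonzero values of $\widehat W_x(\tau)$ are reciprocals of distinct integers at most $N$. Thus
$$\sum_{x\text{ deleted}}\widehat W_x(\tau)\le\mathrm{poly}.\tag{11}$$

*Counting inflow.* By (9), the total inflow of the leaves of $S_d$ at their deletion times is
$$\Gamma=N\sum_\tau\pi(\tau)\sum_{x\in S_d}\ \sum_{x'\text{ deleted before }x}\widehat W_x(\tau)W_{x'}(\tau).$$
The deletion rule gives $\Gamma\ge\frac\varepsilon4(|S_d|-e^{-ck}N)$.

For an upper bound, take a nonzero term. Let $v$, at depth $\ell-1$, be the last common ancestor of $x$ and $x'$. Both leaves belong to $S_\ell$, because $x'$ was deleted earlier and shares the relevant ancestors. There are three cases.

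1. *$\tau$ is not $t_\ell$-regular.* By (11), these terms total at most $\mathrm{poly}\cdot\sum_{x'\in S_\ell}Z_{x'}(\text{not }t_\ell\text{-regular})$.
2. *$\tau$ is $t_\ell$-regular and $\mathrm{sc}(x,\tau)\ge-Kt_\ell$.* The leaf $x'$ scores at least as much as $x$. By (4), $\tau\in D_v(S_\ell)$.
3. *$\tau$ is $t_\ell$-regular and $\mathrm{sc}(x,\tau)<-Kt_\ell$.* Both leaves from Lemma 9 beat $x$, so both have already been deleted. By (4) and $t_\ell\le t_1$, we have $\tau\in D_{\mathrm{root}}(S_1)$.

By (11), cases 2 and 3 total at most $\mathrm{poly}\cdot\sum_\ell\sum_vN\pi(D_v(S_\ell))$, where $v$ ranges over depth $\ell-1$. Use (7) for the bad leaves, and Lemmas 11 and 12 for the others. This gives
$$\Gamma\le\mathrm{poly}\cdot\sum_\ell|S_\ell|\Big(e^{-t_\ell^2/k}+e^{O(t_\ell)}\eta_\ell^\kappa\Big)+e^{-ck}N.$$

The bracket is at most $2\exp(-k^{1-4\alpha_\ell})$ for large $k$. By (10), $\Gamma\le o(1)|S_d|+e^{-ck}N$. Comparing this with the lower bound gives $|S_d|\le e^{-ck}N$ for large $k$. Applying (10) again,
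$$|S_1|\le e^{-ck+o(k)}N<\eta_1N.$$
So the root does not collapse. ∎

### 7.3 Proofs for Section 5

**Proof of Lemma 5.** By (A1), the source's best response depends only on the posterior mean. Ties occur at finitely many means.

*Step 1: strict obedience.* For each position that is ever optimal, use (A2) to choose a belief at which it is uniquely optimal. Subtract a small multiple of each of these beliefs from $\pi$. The remainder has full support. If its mean produces a tie, split it into two parts with slightly different means.

This gives an outcome that uses every such position and satisfies its obedience inequalities against other positions strictly. Mix a little of it into $Q$. We may therefore assume that each used position $a$, with mass $p_a$ and mean $m_a$, is uniquely optimal at $m_a$.

By (A1), the means $m_a$ strictly increase with $a$. With these means fixed, both utilities are affine functions of $p$.

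*Step 2: tiers with at most two positions.* Let $\Phi(s)$ be the integral over $[0,s]$ of the quantile function of $\pi$. Keep the means fixed. Let $\mathcal P$ be the set of probability vectors $p$ on the used positions such that
$$\sum_{a'\le a}p_{a'}m_{a'}\ge\Phi\Big(\sum_{a'\le a}p_{a'}\Big)\qquad\text{for all }a,$$
with equality at the last position. This set is compact and convex, and it contains the vector from Step 1.

That vector is a finite mixture of extreme points, and mixtures can be approximated by concatenating independent blocks. So it suffices to treat an extreme point $p$.

Cut the support of $p$ after each tight inequality, and call the pieces *tiers*. A tier has at most two positions. Otherwise, three consecutive masses in it could be perturbed in both directions while preserving their sum and first moment, contradicting extremality.

The tiers correspond to consecutive quantile intervals. These split the prior as $\pi=\pi_1+\dots+\pi_J$, where $\pi_j$ has the mass and first moment of tier $j$.

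Let $\mathcal D$ be the set of tiers with two positions $a_j^-<a_j^+$. For $j\in\mathcal D$, the mean $m_{a_j^+}$ exceeds the mean of $\pi_j$. Since the inequality inside the tier is slack, it is less than the mean of the top mass $p_{a_j^+}$ of $\pi_j$.

Put $h_j(\theta)=1/(1+e^{\zeta_j-\lambda_j\theta})$. For each $\lambda_j\ge0$, choose $\zeta_j$ so that $h_j\pi_j$ has mass $p_{a_j^+}$. As $\lambda_j$ goes from $0$ to $\infty$, the mean of $h_j\pi_j$ moves continuously between the two means just named. Fix $\lambda_j>0$ at which it equals $m_{a_j^+}$. Then $(1-h_j)\pi_j$ has mass $p_{a_j^-}$ and mean $m_{a_j^-}$.

*Step 3: a nested logit rule.* Put $\xi_0=1$ and $\xi_J=z$. For $0<j<J$, let $\xi_j$ be the rank shared by $\pi_j$ and $\pi_{j+1}$ if there is one. Otherwise let it be a point strictly between their supports. The integers in $[\xi_{j-1},\xi_j]$ then form the support of $\pi_j$. Let $[\theta]_j$ be the point of this interval nearest to $\theta$.

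Choose weights $w_j>0$ with $w_{j+1}/w_j=\pi_{j+1}(\xi_j)/\pi_j(\xi_j)$ at every shared rank. Among the tiers that contain a given rank $\theta$, the mass $\pi_j(\theta)$ is proportional to $w_j$.

A letter is a pair $(\mathbf c,j)$ with $\mathbf c\in\{0,1\}^{\mathcal D}$. Its position $a(\mathbf c,j)$ lies in tier $j$. For $j\in\mathcal D$, it is $a_j^+$ if $c_j=1$ and $a_j^-$ otherwise.

Let $V_{\mathbf c}$ be the continuous function with $V_{\mathbf c}(1)=0$ and slope $y^r(a(\mathbf c,j))$ on $[\xi_{j-1},\xi_j]$. Let $\Lambda_{\mathbf c,j}$ be the line with that slope that agrees with $V_{\mathbf c}$ on this interval. The slopes strictly increase with $j$, so $\Lambda_{\mathbf c,j}<V_{\mathbf c}$ elsewhere on $[1,z]$. With $\Delta_i=y^r(a_i^+)-y^r(a_i^-)$,
$$V_{\mathbf c}(\theta)=V_{\mathbf 0}(\theta)+\sum_{i\in\mathcal D}c_i\Delta_i\big([\theta]_i-\xi_{i-1}\big).$$

Let $T_1>\dots>T_{d-1}$ be the distinct values of $\Delta_i/\lambda_i$. For $\ell<d$, let $\sigma_\ell$ consist of the bits $c_i$ with $\Delta_i/\lambda_i=T_\ell$. Let $\sigma_d=j$, with a small temperature $T_d$. Define
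$$F_d=\Lambda_{\mathbf c,j}(\theta)+T_d\log w_j+\sum_{i\in\mathcal D}c_i\Delta_i(\xi_{i-1}-\zeta_i/\lambda_i),$$
$$F_{\ell-1}=T_\ell\log\sum_{\sigma_\ell}e^{F_\ell/T_\ell},\qquad P(\sigma_\ell\mid\theta,\sigma_{<\ell})=e^{(F_\ell-F_{\ell-1})/T_\ell}.$$
By (A1), $F_d$ differs from $u^r(\theta,a(\sigma))$ by a function of $\theta$ plus a function of $\sigma$. Telescoping gives (1).

As $T_d\to0$, we have $P(j\mid\theta,\mathbf c)\to\pi_j(\theta)/\pi(\theta)$ and
$$F_{d-1}\to V_{\mathbf 0}(\theta)+\sum_{i\in\mathcal D}c_i\frac{\Delta_i}{\lambda_i}\big(\lambda_i[\theta]_i-\zeta_i\big).$$
This limit is additive in the bits. Hence
$$P(\theta,\mathbf c,j)\to\pi_j(\theta)\prod_{i\in\mathcal D}h_i([\theta]_i)^{c_i}\big(1-h_i([\theta]_i)\big)^{1-c_i}.$$

On the support of $\pi_j$, every factor with $i\ne j$ is a positive constant. So in the limit, *every* letter $\sigma$ has positive probability and mean $m_{a(\sigma)}$, and position $a$ has mass $p_a$.

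Each bit depends on $\theta$, because a tier in $\mathcal D$ contains at least two ranks. The last level depends on $\theta$ when $J\ge2$. Thus we have a nested logit rule for all small $T_d$. If $J=1$, omit the last level. If also $\mathcal D=\emptyset$, a single constant query suffices.

*Step 4: the code.* Take $T_d$ small, and apply Theorem 4 with a small error. Every posterior mean is then close enough to $m_{a(x_i)}$ for $a(x_i)$ to remain uniquely optimal. Both utilities are close to their targets.

Replace each word by its vector of positions. Merging words that have the same vector averages their posteriors, which preserves unique optimality. ∎

**Proof of Theorem 6.** Take a finite $\varepsilon/3$-net of each polygon $\mathcal C_g$, and apply Lemma 5 with error $\varepsilon/3$ to each net point. Given a target in $\mathcal C$, choose the corresponding net points and divide each group into blocks of the required length. A bounded number of tuples is left over. Give each of these a position that is optimal under its prior.

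The user selects a vector for each block independently, and submits the combined vector as her query. The source follows every query of this form. It answers any other query as it would one fixed query of this form.

The user maximizes her additive utility over a product set, so she best responds. By independence, the posterior on a block depends only on that block's vector, so the source best responds. The leftover tuples change the utilities by $O(1/n)$. Proposition 1 gives the matching upper bound. ∎

**Proof of Corollary 7.** If $|b|>z$, the source's best position does not depend on its belief, and an uninformative query is optimal.

For any other admissible $b$, apply Lemma 5 to an optimal outcome, with error $\varepsilon/3$. The resulting block has finitely many posteriors, each with a unique best response. The user's utility function does not involve $b$. So the same block works for tuples whose biases lie anywhere in a small neighborhood of $b$.

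The obedience constraints are closed in $(Q,b)$, so $\mathrm{OPT}$ is upper semicontinuous in $b$. Shrink the neighborhood until $\mathrm{OPT}\le\mathrm{OPT}(b)+\varepsilon/3$ on it. Finitely many such neighborhoods cover the admissible part of $[-z,z]$. Use them as the groups in the proof of Theorem 6. ∎

**Proof of Proposition 8.** Take the uniform prior on $[3]$ and $\mathcal A=[3]$. Let
$$u^s(\cdot,1)=(0,0,0),\qquad u^s(\cdot,2)=(-2,1,2),\qquad u^s(\cdot,3)=(-22,1,3).$$
Let $u^r(\theta,a)=\psi(a)+\theta a/10$ with $\psi=(0,7,11)$. Both utilities are strictly supermodular. Positions 1, 2 and 3 are uniquely optimal at the beliefs $(1,0,0)$, $(0.1,0,0.9)$ and $(0,0,1)$ respectively, so (A2) holds.

Add to the user's objective three times the obedience constraint of position 2 against 1, and once that of position 3 against 2. The resulting coefficients for the three ranks are
$$(0.1,\,1.2,\,-8.7),\qquad(0.2,\,10.4,\,11.6),\qquad(0.3,\,13.6,\,12.9).$$
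They are uniquely maximized by sending ranks $1,2,3$ to positions $2,3,2$. That outcome is obedient and makes both added constraints tight. It is therefore the unique optimum.

In an equilibrium, compare two intents that differ only in $\tau_e$. Adding the user's two incentive inequalities shows that the larger rank has at least as large an expected position $\beta_e$. By independence, $\mathbb E[\beta_e\mid\tau_e=\theta]$ is nondecreasing in $\theta$. The obedient outcomes with this property form a compact set that excludes the optimum. This gives a gap independent of $n$. ∎
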